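# FAITHFUL SUMMARIES OF A REGRESSION FUNCTION AND THE LIMITS OF DIMENSIONALITY REDUCTION

Claude

*Autonomous unpublished manuscript*

Let $f$ be the regression function of $Y$ on $X\in[0,1]^J$. Suppose that $f$ has Hölder smoothness $p$, that the conditional variance of $Y$ is bounded, and that the density of $X$ is unknown, bounded away from zero and infinity, and otherwise unrestricted. A *summary* of the effect of one variable is any rule, fixed independently of the sample size, that assigns a curve to the distribution of $(X,Y)$. It is *faithful* if, on each interval, its slopes obey every bound obeyed by the slopes of $f$ with the other variables held fixed. Partial dependence and accumulated local effects are faithful, while the closest additive approximation need not be. It is shown that the best exponent of convergence, over all faithful summaries and all estimates of them, is $p/\max(2p+1,J)$. Averaging $f$ over the other variables attains it. Consequently, some faithful summary can be estimated at the one-dimensional rate if and only if $J\le 2p+1$.

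*Key words and phrases.* Additivity, interpretability, marginal integration, unknown design, optimal rate of convergence.

## 1. Introduction.

Consider a response $Y$ and a random vector $X$ in $C=[0,1]^J$, where $J\ge2$. Write a point of $C$ as $\xi=(x,z)$, with $x$ its first coordinate, and let $f$ denote the regression function. Since $f$ cannot be graphed, the effect of $x$ is usually reported as a single curve.

Stone (1985) judged models by their flexibility, dimensionality and interpretability, and his main theorem comes close to securing all three. It does not require $f$ to be additive. It estimates the components of the closest additive approximation to $f$, assumed to have smoothness $p$, at the one-dimensional rate $n^{-p/(2p+1)}$. And a component of an additive function shows what happens when one variable changes and the others do not.

That last reading, however, belongs to the approximation, and it can be false of $f$. One may hope that a better choice of curve would repair the defect while retaining the rate. This is a minimax problem in which the statistician chooses the quantity to be estimated as well as the estimate.

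The exponent for this problem is determined here, for every $p$ and $J$, when $f$ has smoothness $p$ and the density of $X$ is subject only to Stone's condition of being bounded away from zero and infinity. It is the exponent $p/(2p+d)$ of a regression problem of dimension
$$d=\max(1,\,J-2p).$$
Thus the three aims are compatible in this setting exactly when $J\le2p+1$. For twice differentiable functions, for example, they are compatible with five variables but not with six.

Additive approximations are discussed in Section 2, and faithful summaries in Section 3. The results are stated in Section 4 and proved in Sections 5 and 6.

## 2. Additive approximations.

Let $f^*=\mu+\sum_j f_j^*$ be the additive function closest to $f$ in mean square. Its estimation is well understood. Stone (1986, 1994) extended the dimensionality reduction principle to likelihood models and to interactions, and Mammen et al. (1999) analyzed backfitting. Wahl (2014) and Ferrere et al. (2026) treat additive models with many components and dependent variables.

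If the density of $X$ is rough, $f^*$ need not inherit the smoothness of $f$. One can then take the closest additive function with components in a Hölder ball. For bounded $Y$ and $p>1/2$, least squares estimates this function at the one-dimensional rate, by the general theory for convex classes (Bartlett et al., 2005). So flexibility and low dimensionality can be had together.

The difficulty is with interpretation. Suppose that $J=2$ and $f(x,z)=0$ for $x\le1/2$. The normal equations give
$$f_1^*(x)=-\mu-E\big(f_2^*(X_2)\mid X_1=x\big),\qquad x\le 1/2 .$$
Under dependence this is generally not constant. The curve then displays an effect on an interval where there is none. Goldsmith-Pinkham et al. (2024) call the corresponding phenomenon in linear regression contamination bias.

## 3. Faithful summaries.

A *summary* $T$ assigns to each distribution $P$ of $(X,Y)$ under consideration a square integrable function $T_P$ on $[0,1]$ with integral zero. The assignment need not be linear or continuous, and it may involve the distribution of $X$ in any way.

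Call $T$ *faithful* if the following holds for every $P$, interval $I\subset[0,1]$ and real number $c$:

> If $f(x,z)-cx$ is nondecreasing in $x\in I$ for every $z$, then $T_P(x)-cx$ is nondecreasing on $I$; and likewise with "nonincreasing."

For continuously differentiable $f$ this amounts to
$$\min_z \partial_xf(x,z)\le T_P'(x)\le\max_z\partial_xf(x,z)$$
almost everywhere, with $T_P$ Lipschitz. Call $T$ *sign preserving* if the requirement holds for $c=0$ and if, in addition, $T_P-u$ is constant whenever $f(x,z)=u(x)+v(z)$.

The simplest summary with both properties is
$$T^\circ_P(x)=\int f(x,z)\,dz-\int_C f .$$
Other measures on $z$ give marginal integration (Linton and Nielsen, 1995), partial dependence (Friedman, 2001) and the dose–response curve. When $p>1$, one can also set $T_P'(x)=\int\partial_xf(x,z)\,w_{P,x}(dz)$ for arbitrary probability measures $w_{P,x}$. The conditional distribution of $z$ given $x$ yields the accumulated local effects of Apley and Zhu (2020). Median slopes provide a nonlinear example.

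Kernel analyses of marginal integration call for smoothness that increases with $J$. Smoothness of the design density can be used instead; see Hengartner and Sperlich (2005) and Bonvini and Kennedy (2022). Another approach is to choose weights that make the target easier to estimate, as in Crump et al. (2009), Vansteelandt and Dukes (2022) and Goldsmith-Pinkham et al. (2024). Theorem 1 below shows that, under its conditions, no such choice improves the exponent for a faithful curve.

Lower bounds for particular targets under confounding are given by Robins et al. (2009), Gao and Han (2020), Kennedy et al. (2024) and Hou and Li (2026). Aronow and Lopatto (2026) study variance estimation under a rough random design. The use of priors that couple the regression function to the distribution of the covariates comes from this literature. The impossibility theorems of Shah and Peters (2020) and Bilodeau et al. (2024) concern, respectively, conditional independence without smoothness and feature attribution for a known function. None of these results optimizes a rate of convergence over the choice of curve.

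## 4. Rates of convergence of faithful summaries.

Fix $p>0$, $M>0$ and $0<b<1<B$. Let $k$ be the largest integer less than $p$. The *$p$-norm* of a function on $C$ is the maximum of the supremum norms of its partial derivatives of order at most $k$ and the Hölder constants, with exponent $p-k$, of those of order $k$. Let $\mathscr P$ be the collection of distributions satisfying three conditions.

CONDITION 1. $X$ has a density $g$ with $b\le g\le B$ on $C$.

CONDITION 2. $\operatorname{Var}(Y\mid X)\le1$.

CONDITION 3. The $p$-norm of $f$ is at most $M$.

Estimates are based on a random sample of size $n$. Let $\|\ \|_1$ and $\|\ \|_2$ denote the $L^1$ and $L^2$ norms on $[0,1]$, and set
$$r=\frac{p}{\max(2p+1,\,J)} .$$

**THEOREM 1.** (i) *There are estimates $\hat T_n$ such that*
$$\sup_{\mathscr P}E\|\hat T_n-T^\circ_P\|_2^2=O(n^{-2r}).$$

(ii) *Let $T$ be any faithful summary on $\mathscr P$, not depending on $n$. For every $r'>r$ and every sequence of estimates,*
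$$\limsup_n\ n^{r'}\sup_{\mathscr P}E\|\hat T_n-T_P\|_1=\infty .$$
*If $p\ge1$, the same is true of every sign preserving summary.*

**COROLLARY 1.** *A faithful summary that can be estimated uniformly on $\mathscr P$ at the rate $n^{-p/(2p+1)}$ exists if and only if $J\le 2p+1$.*

Stone's interpretation of a component suggests a stronger requirement: each reported change should be a true change for some value of the other variables. Let $\mathscr S(f)$ be the set of curves $u$ such that, for every $x$ and $x'$, there is a $z$ with
$$u(x')-u(x)=f(x',z)-f(x,z).$$
By the intermediate value theorem, $T_P^\circ\in\mathscr S(f)$. Under this requirement the exponent cannot be improved even when the target is chosen after the data have been seen.

**THEOREM 2.** *If $J>2p+1$ and $r'>p/J$, then every sequence of estimates satisfies*
$$\liminf_n\ \sup_{\mathscr P}\Pr\Big(\inf_{u\in\mathscr S(f)}\|\hat T_n-u\|_1>n^{-r'}\Big)\ge\tfrac12 .$$

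Finite smoothness of the design density does not remove the dependence on $J$. For $q>0$, let $\mathscr P_q$ consist of the members of $\mathscr P$ for which $g-1$ has $q$-norm at most $M$. The next result is a simple application of the method of Robins et al. (2009).

**THEOREM 3.** *If $T$ is faithful and $r'>2(p+q)/(J-1)$, then every sequence of estimates satisfies*
$$\liminf_n\ \sup_{\mathscr P_q}\Pr\big(\|\hat T_n-T_P\|_1>n^{-r'}\big)\ge\tfrac12 .$$

Theorem 3 is not claimed to be sharp. Theorems 1 and 2 determine exponents, and they leave open an improvement by a factor $n^{-o(1)}$ when $J>2p+1$. In that range their lower bounds use only binary responses, and they hold however close $b$ and $B$ are to one.

The idea behind Theorem 1(ii) is as follows. Along each line parallel to the $x$-axis, let $f$ be a sawtooth whose drops are hidden in gaps between the design points. Two sawtooth priors can be made indistinguishable although their intervals of increase together cover the axis. An accurately estimable faithful summary must then rise throughout, and these rises accumulate. At a second, smaller sample size, the same prior is indistinguishable from one under which $x$ has no effect. The two sample sizes give a contradiction.

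## 5. Proofs of the theorems.

The notation $A\lesssim A'$ means that $A$ is at most a constant multiple of $A'$. Such constants do not depend on the sample size, the distribution in $\mathscr P$, or the mesh $h$ introduced below.

The upper bound uses polynomial fits at the scale of the spacing between design points. Related constructions appear in Krieg and Sonnleitner (2024) and Holzmann and Meister (2024).

PROOF OF THEOREM 1(i). By Markov's inequality for polynomials, there is an integer $l$ with the following property. If one point is taken from each of the $l^J$ congruent subcubes of a cube, then the supremum over the cube of a polynomial of degree at most $k$, in absolute value, is at most twice its largest absolute value at these points. Call a cube *full* if each such subcube contains a design point.

Starting from $C$, split a cube into its $2^J$ dyadic children whenever all of them are full. In each terminal cube, fit a polynomial of degree $k$ by least squares, using the first observation in each subcube. Denote the resulting function by $\tilde f$, and let $H(\xi)$ be the side of the terminal cube containing $\xi$. If $C$ is not full, set $\tilde f=0$ and $H=1$.

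On each terminal cube, $\tilde f=\sum_iw_iY_i$ with at most $l^J$ uniformly bounded weight functions, and the fit reproduces polynomials of degree $k$. Given the design, the bias of $\tilde f(\xi)$ is therefore $O(H(\xi)^p)$. By Condition 1,
$$\Pr(H(\xi)=2^{-j})\lesssim\exp(-cn2^{-jJ})$$
for some $c>0$. Hence $EH(\xi)^a\lesssim n^{-a/J}$ for each $a>0$. Different terminal cubes use different observations, so Schwarz's inequality gives
$$\operatorname{Var}\Big(\int_C\tilde f(\xi)e(x)\,d\xi\ \Big|\ X_1,\dots,X_n\Big)\lesssim\int_C H(\xi)^Je(x)^2\,d\xi .$$
The right side has expectation $O(1/n)$ when $\|e\|_2=1$.

Project $\int\tilde f(\cdot,z)\,dz$ onto the piecewise polynomials of degree $k$ with $N$ equal pieces, and subtract the integral. Summing the variances over an orthonormal basis shows that the mean squared error is
$$O(N^{-2p}+N/n+n^{-2p/J}).$$
Take $N=\lceil n^{1/(2p+1)}\rceil$. ∎

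Let $K\ge2$ be an integer and set $h=1/K$. For $0\le j\le K-2$, call $h[j+\frac14,j+1]$ an interval of type 1 and $h[j+\frac34,j+\frac32]$ an interval of type 2.

**LEMMA 1.** *There are linear functionals $\Lambda_1,\Lambda_2$, vanishing on constants, such that, with $\Lambda=\Lambda_1+\Lambda_2$,*
$$|\Lambda_e(u)|\le4h^{-1}\|u\|_1\quad(e=1,2),\qquad|\Lambda(u)|\le4\|u\|_1 .$$
*If $\sigma>0$ and $u(x)-\sigma x$ is nondecreasing on each interval of type $e$, then $\Lambda_e(u)\ge\sigma/16$.*

PROOF. Let $a_j$ and $a_j'$ be the means of $u$ over $h[j+\frac14,j+\frac12]$ and $h[j+\frac34,j+1]$. With $w_j=h\min(j+1,K-1-j)$, set
$$\Lambda_1(u)=\sum_{0}^{K-2}w_j(a_j'-a_j),\qquad\Lambda_2(u)=\sum_0^{K-2}w_j(a_{j+1}-a_j').$$
The first bound is immediate. The second follows from $\Lambda(u)=\sum_0^{K-1}(w_{j-1}-w_j)a_j$ and $|w_{j-1}-w_j|\le h$. Under the monotonicity assumption each difference in $\Lambda_e(u)$ is at least $\sigma h/2$, and $\sum w_j\ge K/8$. ∎

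A *sample under a prior* is obtained by drawing $P$ from the prior and then a random sample from $P$. The proof of the next result is given in Section 6.

**LEMMA 2.** *Suppose that $J>2p+1$ and $0<\alpha<J/(p+1)$. Set*
$$n_1=\lfloor h^{-pJ/(p+1)}\rfloor,\qquad n_2=\lfloor h^{\alpha-J}\rfloor .$$
*For large $K$ there are a number $\sigma$, of exact order $h^{p-1}/\log^4K$, and priors $\Pi_0,\Pi_1,\Pi_2$ on $\mathscr P$ with the following properties as $K\to\infty$.*

(a) *Under each prior, $Y=\pm1$, the $p$-norm of $f$ tends to zero uniformly, and $|f(x',z)-f(x,z)|\le h^p$ for all $x,x',z$.*

(b) *Under $\Pi_0$, $f$ does not depend on $x$. For $e=1,2$, with $\Pi_e$-probability tending to one, $\partial_xf(x,z)\ge\sigma$ for all $z$ and all $x$ in the intervals of type $e$.*

(c) *The total variation distance between samples of size $n_2$ under $\Pi_1$ and $\Pi_2$ tends to zero.*

(d) *The total variation distance between samples of size $n_1$ under $\Pi_1$ and $\Pi_0$ tends to zero.*

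*If $p\ge1$, then* (c) *and* (d) *remain valid when $\sigma x$ is subtracted from every $f$.*

PROOF OF THEOREM 1(ii). Suppose first that $J\le2p+1$. If $f$ is a smooth function of $x$ alone, then $T_P=f-\int f$ under either definition. The conclusion follows from the one-dimensional lower bound of Stone (1982), whose proof uses only sums of smooth bumps, applied with a uniform design. The constant $\int f$ is immaterial, since it can be estimated at rate $n^{-1/2}$.

Suppose now that $J>2p+1$, that $T$ is faithful, and that
$$\sup_{\mathscr P}E\|\hat T_n-T_P\|_1=O(n^{-r'})\tag{1}$$
for some $r'>p/J$. Choose $\alpha$ in Lemma 2 so small that $r'(J-\alpha)>p$. Since $p^2/(p+1)>p-1$,
$$n_2^{-r'}=o(h\sigma)\quad\text{and}\quad n_1^{-r'}=o(\sigma).\tag{2}$$

The assertions about estimates in this paragraph hold with probability tending to one. By (b), faithfulness, Lemma 1, (1) and (2), $\Lambda_e(\hat T_{n_2})\ge\sigma/20$ under $\Pi_e$ for $e=1,2$. By (c), both inequalities hold under $\Pi_1$. Thus
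$$\Lambda(\hat T_{n_2})\ge\sigma/10\quad\text{under }\Pi_1 .$$
Compute $\hat T_{n_1}$ from the first $n_1$ observations. Since both estimates have the target $T_P$, it follows from (1) and (2) that $E|\Lambda(\hat T_{n_1})-\Lambda(\hat T_{n_2})|=o(\sigma)$ uniformly in $P$. Hence $\Lambda(\hat T_{n_1})\ge\sigma/20$ under $\Pi_1$ and, by (d), under $\Pi_0$.

But $T_P=0$ under $\Pi_0$, so that $E|\Lambda(\hat T_{n_1})|=o(\sigma)$. This is a contradiction.

Finally, let $p\ge1$ and let $T$ be sign preserving. Subtract $\sigma x$ from every $f$. The priors remain on $\mathscr P$, since $\sigma\to0$. The preceding argument then applies after $\sigma(x-\frac12)$ is added to $T_P$ and to its estimates. ∎

PROOF OF THEOREM 2. Choose $\alpha$ as above and set $K=\lceil n^{1/(J-\alpha)}\rceil$. Then $n\le n_2$ and $n^{-r'}=o(h\sigma)$. On the event described in (b), every $u\in\mathscr S(f)$ satisfies $\Lambda_e(u)\ge\sigma/16$. By (a), it also satisfies $|\Lambda(u)|\le4h^p=o(\sigma)$. For large $n$, a curve within $n^{-r'}$ of $\mathscr S(f)$ therefore belongs to
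$$A_e=\{u:\ \Lambda_e(u)\ge\sigma/20,\ |\Lambda(u)|\le\sigma/20\}.$$
The sets $A_1$ and $A_2$ are disjoint, so the conclusion follows from (c). ∎

PROOF OF THEOREM 3. Let $\delta=n^{-a}$, where $2/(J-1)<a<r'/(p+q)$. Choose a smooth $\psi$ supported in $(-1,1)^{J-1}$ whose integer translates have squares summing to one. Set $V(z)=\sum_\nu t_\nu\psi(z/\delta-\nu)$, where the $t_\nu$ are independent random signs. For a small constant $c>0$, let
$$g=1+c\delta^q(x-\tfrac12)V(z),\qquad f_0=c\delta^pV(z),\qquad f_1=c^2\delta^{p+q}(x-\tfrac12).$$
With $Y=\pm1$, these define two priors on $\mathscr P_q$.

At each point, $E[g(1\pm f_0)]=E[g(1\pm f_1)]$. The two sample densities therefore agree whenever the $z$-coordinates of the observations are more than $2\delta$ apart in the maximum norm. This event has probability $1-O(n^2\delta^{J-1})\to1$. Faithfulness forces the summaries to be $0$ and $f_1$, respectively, and $n^{-r'}=o(\|f_1\|_1)$. ∎

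## 6. Proof of Lemma 2.

A regression function cannot be chosen after the design points have been drawn. The first step is to show that an unknown density can imitate such a choice in a region containing few points.

Fix a positive integer $m$. A *configuration* in a measurable set $\Omega$ is a tuple $\mathbf x=(\xi_1,\dots,\xi_l)$ with $0\le l\le m$. For a function $a$ on $\Omega$, write $a^{\mathbf x}=\prod_ia(\xi_i)$.

For a function $G$ on $\Omega^l$, let $\|G\|_\otimes$ be the infimum of the numbers $c\ge0$ such that
$$G(\mathbf x)=c\,E[\varphi_0\,\varphi_1(\xi_1)\cdots\varphi_l(\xi_l)].$$
Here $\varphi_0$ is a random complex number and $\varphi_1,\dots,\varphi_l$ are jointly measurable random complex functions, all bounded by one. Mixing representations shows that this norm is countably subadditive. Multiplying independent representations shows that it is submultiplicative. For a function on all configurations, take the maximum over $l$.

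**LEMMA 3.** *Let $0<\eta<1$, and let $G_1,\dots,G_D$ be real symmetric functions of the configuration with $\|G_j\|_\otimes\le\rho$. There are a random function $\gamma$ with $|\gamma-1|\le\eta$ and random variables $\beta_j$ with $|\beta_j|\le c(m,\eta,D)\rho$ such that*
$$E[\beta_j\gamma^{\mathbf x}]=G_j(\mathbf x)\,E\gamma^{\mathbf x}\quad\text{for all } j \text{ and } \mathbf x .\tag{3}$$

PROOF. It will first be shown that
$$G_j(\mathbf x)=E[w_ja^{\mathbf x}],\tag{4}$$
where $a$ is a real random function with $|a|\le1$ and $|w_j|\le c(m,D)\rho$. Fix $j$ and $l$. By separating real and imaginary parts, the $\varphi_i$ can be assumed real. Since $G_j$ is symmetric, its representation can be averaged over permutations. If $s_1,\dots,s_l$ are independent random signs, then
$$\sum_{\pi}\prod_i\varphi_{\pi(i)}(\xi_i)=E_s\Big[s_1\cdots s_l\Big(\sum_i s_i\varphi_i\Big)^{\mathbf x}\Big].$$
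After rescaling, this gives (4) for configurations of size $l$. Replacing $a$ by $ta$ multiplies $a^{\mathbf x}$ by $t^{l'}$ on configurations of size $l'$. A linear combination over $m+1$ values of $t\in(0,1]$ therefore retains size $l$ and annihilates the other sizes. Choosing $(j,l)$ at random now yields (4).

Next, take distinct $t_0,\dots,t_m\in(0,\eta/3]$ and coefficients $e_i$ such that $\sum_ie_iQ(t_i)=Q(1)$ for all polynomials $Q$ of degree at most $m$. Let $(t,e)$ be uniform on the pairs $(t_i,(m+1)e_i)$, independently of $(a,w)$. Consider the random map
$$\Phi(\gamma)=1+t(a\gamma-1).$$
It preserves the set $\{|\gamma-1|\le\eta\}$ and contracts the supremum norm by a factor of at least three. Iterate independent copies backward, as in Diaconis and Freedman (1999), and set $\gamma=\lim_i\Phi_1\circ\cdots\circ\Phi_i(1)$. Then $\gamma=\Phi_1(\gamma')$, where $\gamma'$ has the distribution of $\gamma$ and is independent of the variables defining $\Phi_1$.

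Let $\beta_j=ew_j$, using the variables of $\Phi_1$. Since $\Phi_1(\gamma')^{\mathbf x}$ is a polynomial in $t$ of degree at most $m$,
$$E[\beta_j\gamma^{\mathbf x}]=E[w_j(a\gamma')^{\mathbf x}]=G_j(\mathbf x)E\gamma^{\mathbf x}.\qquad∎$$

Equation (3) prescribes posterior means. Higher moments will be handled by moment matching, a device familiar from Lepski et al. (1999).

**LEMMA 4.** *Let $\mathscr Q$ be a nondegenerate box in $\mathbb R^D$. If the numbers $y_\kappa$, $1\le|\kappa|\le m$, are sufficiently small, there is a probability density on $\mathscr Q$, affine in these numbers, whose moment of multi-index $\kappa$ exceeds that of the uniform distribution by $y_\kappa$.*

PROOF. Let $Q_\kappa$, $0\le|\kappa|\le m$, be the polynomial basis dual to the monomials under the uniform distribution. Use the relative density $1+\sum_{|\kappa|\ge1}y_\kappa Q_\kappa$. ∎

The next result constructs a single tooth. Set $D_1=\mathbb Z+(0,\frac14)$ and $D_2=\mathbb Z+(\frac12,\frac34)$.

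**LEMMA 5.** *Let $m\ge3$ and $0<\eta<1$, and let $L\ge m+4$ be an integer. There are random functions $\gamma,F^1,F^2$ on $\mathbb R$ with the following properties, in which no constant depends on $L$.*

(i) *$|\gamma-1|\le\eta$, and $\gamma=1$ outside $[0,m+1)$. Each $F^e$ is smooth, vanishes outside $[-1,L+m+2]$, and has its derivative of each order, including order zero, bounded by a constant.*

(ii) *For every configuration $\mathbf y$ in $\mathbb R$ and subset $I$ of its indices, $E[\gamma^{\mathbf y}\prod_{i\in I}F^e(y_i)]$ is the same for $e=1$ and $e=2$.*

(iii) *$E[\gamma(y)F^e(y)]=0$ for all $y$.*

(iv) *Let $(\gamma_j,F_j^1,F_j^2)$, $j\in\mathbb Z$, be independent copies. There are $c_*,c>0$ such that, for each integer $i$,*
$$\sum_j(F_j^e)'(y-j)\ge c_*\quad\text{for all } y\in[i,i+1]\setminus D_e,$$
*except on an event whose conditional probability given the $\gamma_j$ is at most $\exp(-cL)$.*

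PROOF. Let $U$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[3,\infty)$, with $U'>0$ on $(1,3)$. Then $\sum_jU'(y-j)\ge c_1>0$. Let $S$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[\frac14,\infty)$. For $0\le j\le m$ set
$$\phi_j^1(y)=U(y)-S(y-j),\qquad\phi_j^2(y)=U(y)-S(y-j-\tfrac12).$$
These functions vanish outside $[0,m+1)$. The two agree outside the *block* $[j,j+1)$, and $(\phi_j^e)'=U'$ outside $D_e$.

For a configuration $\mathbf y$ in $[0,m+1)$, define $\lambda(\mathbf y)\in\mathbb R^{m+1}$ as follows. If $\mathbf y$ is a single point $y$, set $\lambda_0=U(y)$ and $\lambda_m=1-U(y)$, with the other entries zero. Otherwise let $\lambda$ be the unit vector of the first unoccupied block. In every case $\sum\lambda_j=1$, and $\lambda_j=0$ if block $j$ is occupied. Thus
$$\sum_j\lambda_j(\mathbf y)\phi_j^1(y_i)=\sum_j\lambda_j(\mathbf y)\phi_j^2(y_i)\quad\text{for each point } y_i\text{ of }\mathbf y.\tag{5}$$
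For a single point, the common value is
$$U(y)(1-S(y))-(1-U(y))S(y-m)=0 .$$

Clearly $\|\lambda_j\|_\otimes\le(m+1)^m$. Apply Lemma 3 to $\lambda_1,\dots,\lambda_m$ and set $\beta_0=1-\sum_1^m\beta_j$, so that (3) also holds for $\lambda_0$. Extend $\gamma$ by one outside $[0,m+1)$.

By (5), the functions $\sum_j\beta_j\phi_j^e$ have matching posterior means at the points of a configuration. Their higher moments will be absorbed by a rare steep rise followed by a long gentle descent.

Choose a smooth $U_*$, zero on $(-\infty,-1]$ and constant on $[m+2,\infty)$, such that
$$U_*'\ge U'+\sum_{j,e}|(\phi_j^e)'| .$$
Set $\phi_*(y)=U_*(y)-L^{-1}\sum_{l=1}^LU_*(y-l)$. Let $\phi$ be the vector consisting of all the $\phi_j^e$ followed by $\phi_*$, and let $\mathscr Q=[-1,1]^{2m+2}\times[1,2]$.

Let $s\in(0,1)$ be a small constant and set $\pi=s^{3/2}$. Let $\theta_0^e$ have entry $s\beta_j$ in the position of $\phi_j^e$, $0\le j\le m$, and zeros elsewhere. Given $(\gamma,\beta)$, set $\theta^e=\theta_0^e$ with probability $1-\pi$. With probability $\pi$, called the *rare case*, draw $\theta^e$ from the density on $\mathscr Q$ given by Lemma 4 with
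$$y_\kappa=0\quad(|\kappa|=1),\qquad y_\kappa=-\pi^{-1}(1-\pi)(\theta_0^e)^\kappa\quad(2\le|\kappa|\le m).$$
This is possible because $|y_\kappa|\lesssim s^{1/2}$. For every polynomial $Q$ of degree at most $m$, with mean $\bar Q$ over $\mathscr Q$,
$$E[Q(\theta^e)\mid\gamma,\beta]=(1-\pi)\big(Q(0)+\nabla Q(0)\cdot\theta^e_0\big)+\pi\bar Q .\tag{6}$$

Define $F^e=\theta^e\cdot\phi-\frac32\pi\phi_*$. Property (i) is clear.

For (ii), the nonrandom term in $F^e$ can be ignored. Apply (6) to $Q(\theta)=\prod_{i\in I}\theta\cdot\phi(y_i)$. The right side depends on $e$ only when $I$ has a single element $i$ and $y_i\in[0,m+1)$. That case follows from (3) and (5), applied to the points of $\mathbf y$ in $[0,m+1)$. For a one-point configuration the same calculation gives $E[\gamma(y)\,\theta^e\cdot\phi(y)]=\frac32\pi\phi_*(y)E\gamma(y)$, which is (iii).

For (iv), observe that $\sum_j\phi_*'(y-j)=0$, so the nonrandom terms contribute nothing. Let $y\notin D_e$. Outside the rare case, $\theta^e\cdot\phi'(y)=sU'(y)$. In the rare case,
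$$\theta^e\cdot\phi'(y)\ge U'(y)-c_2L^{-1}1_{[0,L+m+2]}(y),$$
where $c_2$ depends only on $U_*$. At most $2L$ copies can contribute a negative term on $[i,i+1]$. Given the $\gamma_j$, they are rare independently with probability $\pi$. By Hoeffding's inequality, at most $3\pi L$ of them are rare, except with probability at most $\exp(-\pi^2L)$. The sum in (iv) is then at least $c_1s-3c_2\pi$, which exceeds $c_*=c_1s/2$ when $s$ is small. ∎

To obtain $\Pi_0$, the teeth will be interpolated at the design points by functions of $z$ alone.

**LEMMA 6.** *Let $R$ be a positive integer. To each configuration $(\zeta_1,\dots,\zeta_l)$ in $[-2,2]^{J-1}$ one can assign polynomials $\ell_1,\dots,\ell_l$ of degree less than $m$, in a way that respects relabeling of the points, with the following properties.*

(i) *Each coefficient, as a function of the configuration, has norm $\|\ \|_\otimes\lesssim2^RR^m$.*

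(ii) *$\ell_i(\zeta_j)=0$ for $j\ne i$, and $0\le\ell_i(\zeta_i)\le1$.*

(iii) *If $\ell_i(\zeta_i)<1$, then $\prod_{j\ne i}|\zeta_i-\zeta_j|\lesssim2^{-R}$.*

PROOF. Choose a smooth $\chi\ge0$, supported in an annulus, such that $\sum_{t\ge0}\chi(2^ty)=1$ for nonzero $y\in[-4,4]^{J-1}$. Set $k_t(y)=\chi(2^ty)\,y/|y|^2$ and
$$\ell_i(\zeta)=\sum\ \prod_{j\ne i}(\zeta-\zeta_j)\cdot k_{t_j}(\zeta_i-\zeta_j),$$
where the sum is over nonnegative integers $t_j$, $j\neq i$, with $\sum t_j\le R$.

Since $k_t(y)=2^tk_0(2^ty)$, Fourier inversion shows that each coordinate of $k_t(\zeta_i-\zeta_j)$ has norm $O(2^t)$. This gives (i). Each product vanishes at $\zeta_j$ for $j\ne i$ and equals $\prod_{j\ne i}\chi(2^{t_j}(\zeta_i-\zeta_j))$ at $\zeta_i$. If $\zeta_i$ differs from the other points, the unrestricted sum of these values is one. This gives (ii). If $\ell_i(\zeta_i)<1$, then either two points coincide at $\zeta_i$ or some term with $\sum t_j>R$ is nonzero. This gives (iii). ∎

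PROOF OF LEMMA 2. *Constants.* Set
$$\omega_0=\frac{pJ}{(p+1)(J-1)},$$
which is less than one because $J>p+1$. Choose $\omega\in(\omega_0,1)$ with $p(J-1)(\omega-\omega_0)<1$, and set $W=h^\omega$. Then
$$n_1\le n_2,\qquad n_2h^J\le h^\alpha,\qquad n_1W^{J-1}\le h^{(J-1)(\omega-\omega_0)} .\tag{7}$$
Choose $m\ge3$ such that
$$(m+1)\alpha>J\quad\text{and}\quad(m+1)(\omega-\omega_0)>\omega.\tag{8}$$
Choose $\eta_0\in(0,\frac12)$ such that $(1+\eta_0)^m\le\frac32$ and all ratios of numbers in $[1-\eta_0,1+\eta_0]$ lie in $[b,B]$. Choose $\eta$ so that a product of at most $(m+1)2^{J-1}+4^{J-1}$ numbers in $[1-\eta,1+\eta]$ is within $\eta_0$ of one. Finally, set
$$L=\lceil\log^2K\rceil,\qquad\varepsilon=h^p/L^2,\qquad\sigma=c_*\varepsilon/h .$$

*Cells.* Let $\psi\ge0$ be smooth and supported in $(-1,1)^{J-1}$, with integer translates summing to one. For $c=(j,\nu)\in\mathbb Z\times\mathbb Z^{J-1}$, the cell $c$ is the set of points of $C$ such that
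$$x/h-j\in[-1,L+m+2]\quad\text{and}\quad z/h-\nu\in(-1,1)^{J-1}.$$
For each nonempty cell take an independent copy of $(\gamma,F^1,F^2)$ from Lemma 5. On the cell, set
$$\gamma_c(\xi)=\gamma(x/h-j),\qquad F_c^e(\xi)=\varepsilon\,\psi(z/h-\nu)F^e(x/h-j).$$
Elsewhere set $\gamma_c=1$ and $F_c^e=0$. Each point lies in $O(L)$ cells. Thus $\sum_c|F_c^e|\lesssim h^p/L$, and $\sum_cF_c^e$ has $p$-norm $O(1/L)$.

*Tubes.* Tile $\mathbb R^{J-1}$ by half-open cubes of side $W$ with centers $z_\mu$, and write $\zeta=(z-z_\mu)/W$. The tube $\mu$ is the part of $C$ where $\zeta\in(-2,2)^{J-1}$. Its *core* is the part where $\zeta\in[-1,1]^{J-1}$. Assign the cell $(j,\nu)$ to the tube whose tile contains $h\nu$. For large $K$ the cell lies in the core of that tube. Let $\Gamma_\mu$ be the product of the $\gamma_c$, and $G_\mu$ the sum of the $F_c^1$, over the cells assigned to $\mu$.

Let $\Psi$ be smooth, supported in $(-2,2)^{J-1}$ and equal to one on $[-1,1]^{J-1}$. Let $Q_\vartheta$ denote the polynomial of degree less than $m$ with coefficient vector $\vartheta$. For a family $\vartheta=(\vartheta_\mu)$ set
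$$v(z;\vartheta)=\frac{W^p}{L}\sum_\mu(\Psi Q_{\vartheta_\mu})\Big(\frac{z-z_\mu}{W}\Big).$$
If all coefficients lie in $[-1,1]$, then $v$ has $p$-norm $O(1/L)$. Let $\vartheta^\circ$ have independent uniform entries in $[-1,1]$, independent of everything else.

Consider a configuration $\mathbf x=(\xi_i)$ in the tube $\mu$. Apply Lemma 6 to its $\zeta$-coordinates, with $R$ the largest integer such that $2^R\le(W/h)^pL^{-m}$. Let $\Theta_\mu(\mathbf x)$ be the random coefficient vector of
$$LW^{-p}\sum_iG_\mu(\xi_i)\,\ell_i .$$
For each realization of the cell variables, the entries of $\Theta_\mu$ have norm
$$O\big((h/W)^p2^RR^m\big)=O(L^{-m/2}).$$
For $1\le|\kappa|\le m$ define the symmetric function
$$y_{\mu\kappa}(\mathbf x)=\frac{E\big[\Gamma_\mu^{\mathbf x}\{(\vartheta_\mu^\circ+\Theta_\mu(\mathbf x))^\kappa-(\vartheta_\mu^\circ)^\kappa\}\big]}{E\Gamma_\mu^{\mathbf x}} .\tag{9}$$
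The numerator has norm $O(L^{-m/2})$. Also,
$$\|E\Gamma_\mu^{\mathbf x}-1\|_\otimes\le(1+\eta_0)^m-1\le\tfrac12,$$
so a geometric series shows that the reciprocal of the denominator has norm at most two. Hence $\|y_{\mu\kappa}\|_\otimes\to0$ uniformly in $\mu$.

Apply Lemma 3 to these functions, independently for each tube and independently of the cells. This yields $\gamma_\mu$, which is extended by one outside the tube, and variables $\beta_{\mu\kappa}$ that tend to zero uniformly. Given these, use Lemma 4 to draw $\vartheta_\mu$, with entries in $[-1,1]$, whose moments exceed the uniform moments by $\beta_{\mu\kappa}$.

*The priors.* Set
$$\tilde g=\prod_c\gamma_c\prod_\mu\gamma_\mu,\qquad g=\tilde g\Big/\!\int_C\tilde g,$$
$$f^0=v(z;\vartheta),\qquad f^e=v(z;\vartheta^\circ)+\sum_cF_c^e\quad(e=1,2).$$
Call the joint distribution constructed so far the *base distribution*. Reweight it by a factor proportional to $(\int\tilde g)^{n_1}$. Let $\Pi_e$ be the resulting distribution of the $P$ under which $X$ has density $g$ and $\Pr(Y=\pm1\mid X)=(1\pm f^e(X))/2$.

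The choice of $\eta$ gives $|\tilde g-1|\le\eta_0$ and hence Condition 1. The bounds above give (a). The reweighting involves only the $\gamma$'s, so Lemma 5(iv) still applies. A union bound over $O(K^J)$ events gives (b), since $K^J\exp(-cL)\to0$.

*Proof of* (c). Enlarge the experiment as follows. First draw $n_1$ auxiliary points from $g$, without responses. Then generate the $n_2$ design points by proposing uniform points and accepting each with probability $\tilde g/2$. Record the rejected points as well; this augmentation is used for another purpose by Rao et al. (2016).

The auxiliary points cancel the reweighting. Up to a factor not depending on $e$, the density of the full record is the base expectation of
$$\prod_{\rm auxiliary}\tilde g(\xi_i)\prod_{\rm accepted}\tilde g(\xi_i)\big(1+Y_if^e(\xi_i)\big)\prod_{\rm rejected}\big(2-\tilde g(\xi_i)\big).$$
Condition on the tube variables and expand the products. Up to a factor not depending on $e$, each term is a product over cells of independent quantities
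$$\gamma_c^{\mathbf x_c}\prod_{i\in I_c}F_c^e(\xi_i).$$
Here $\mathbf x_c$ consists of recorded points in the cell and includes those indexed by $I_c$. By Lemma 5(ii), the densities for $e=1$ and $e=2$ agree whenever no cell contains more than $m$ recorded points.

With probability tending to one there are at most $8n_2$ proposals. There are $O(h^{-J})$ cells, each of volume $O(Lh^J)$. By (7) and (8), the probability that some cell contains more than $m$ recorded points is
$$o(1)+O\big(h^{-J}(Lh^\alpha)^{m+1}\big)=o(1).$$
This proves (c).

*Proof of* (d). The design $X_i=(x_i,z_i)$, $1\le i\le n_1$, has the same distribution under $\Pi_0$ and $\Pi_1$. By (7) and (8), the probability that some tube contains more than $m$ design points is
$$O\big(W^{-(J-1)}(n_1W^{J-1})^{m+1}\big)=o(1).$$
Condition on a design for which this does not happen.

Because of the reweighting, the posterior distribution has density proportional to $\prod_i\tilde g(X_i)$ relative to the base distribution. The variables of different cells and tubes therefore remain independent. Let $\mathbf x_\mu$ be the configuration in tube $\mu$. By (3) and (9), the vectors $\vartheta_\mu$ and $\vartheta_\mu^\circ+\Theta_\mu(\mathbf x_\mu)$ have the same posterior moments up to order $m$. Each of these two families is independent across tubes.

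The likelihood $\prod_i(1+Y_iv(z_i;\vartheta))/2$ has degree at most $m$ in each $\vartheta_\mu$, so one family can be substituted for the other. By Lemma 6(ii), the responses under $\Pi_0$ have the same conditional distribution as if their means were
$$v(z_i;\vartheta^\circ)+\sum_\mu\tau_{\mu i}G_\mu(X_i).\tag{10}$$
The sum is over tubes whose cores contain $X_i$, and $\tau_{\mu i}\in[0,1]$ is the corresponding value $\ell_i(\zeta_i)$. Under $\Pi_1$ the means are given by (10) with every $\tau_{\mu i}$ replaced by one.

Call $i$ *isolated* if $X_i$ shares no cell with another design point. If $i$ is isolated and $c$ contains $X_i$, then $F_c^1$ occurs only in the $i$th factor of the likelihood. It occurs linearly, it is independent of the other variables there, and its posterior mean at $X_i$ is zero by Lemma 5(iii). These terms can therefore be deleted from both mixtures.

Call $i$ *bad* if it is not isolated and some $\tau_{\mu i}<1$. After the deletion, the two sets of means differ only at bad indices, and there by $O(h^p)$. All the means lie in $[-\frac12,\frac12]$. By convexity, the Kullback–Leibler divergence between the two conditional distributions of the responses is at most a constant times $h^{2p}$ times the number of bad indices.

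Suppose $i$ is bad, and consider a tube with $\tau_{\mu i}<1$. It contains $l$ other design points, where $1\le l<m$. Since $X_i$ is in the core and is not isolated, one of them satisfies $|x_j-x_i|\lesssim Lh$. By Lemma 6(iii), the product of their $\zeta$-distances from $X_i$ is $O(2^{-R})$. The set of $\zeta$-coordinates satisfying this last condition has volume $O(2^{-R(J-1)}R^m)$, as is seen by splitting the distances into dyadic ranges.

Given $g$, the design points are independent with density at most $B$. A union bound and (7) show that the expected number of bad indices, on the event that no tube has more than $m$ points, is at most a constant times
$$n_1\sum_{l=1}^{m-1}Lh\,(n_1W^{J-1})^l\,2^{-R(J-1)}R^m\ \lesssim\ L^{c'}n_1h\,(h/W)^{p(J-1)}$$
for some constant $c'$. Consequently the expected divergence on that event is
$$O\big(L^{c'}h^{2p+1}n_1(h/W)^{p(J-1)}\big)=O\big(L^{c'}h^{\,p+1-p(J-1)(\omega-\omega_0)}\big)=o(1).$$
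Pinsker's inequality now gives (d).

Neither argument is affected by adding the same nonrandom function, tending uniformly to zero, to $f^0$, $f^1$ and $f^2$. This proves the last assertion of the lemma. ∎
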